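\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lspan}{\operatorname{span}}
\renewcommand{\qed}{\hfill$\square$}

\begin{document}
\title{Geometry of Indispensable Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We fix the observation kernel of a partially observable Markov decision process and determine which memoryless policies are needed to act optimally for all transitions and rewards. They form an explicit union of faces of the polytope of effective policies. Every policy is matched or outperformed by one from these faces, for discounted rewards and, with no ergodicity assumption, for average rewards. Conversely, every point of these faces is the unique optimum of some task, so no smaller set suffices. The bound of Mont\'ufar and Rauh on the number of randomized actions follows as one member of a system of inequalities, which we show to be complete for generic observation kernels.
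\end{abstract}

\section{Introduction}

We ask which memoryless policies an agent can discard when its sensors are known and its task is not.

An agent that sees the world state can discard all stochastic policies~\cite{Puterman}. In a partially observable Markov decision process (POMDP) it may have to randomize~\cite{SJJ}, but only to a limited extent. Mont\'ufar, Ghazi-Zahedi and Ay~\cite{MGA} showed that no randomization is needed at a sensor state that determines the world state. Mont\'ufar and Rauh~\cite{MR} showed that $k$ actions suffice at a sensor state that is compatible with $k$ world states. Their result covers discounted rewards, and average rewards when every policy induces an irreducible aperiodic chain. Mont\'ufar, Rauh and Ay~\cite{MRA} refined it for average rewards. Such bounds are known to be attained for particular sensors~\cite{MGA,MR,MM}. Later work gave semialgebraic descriptions of the state action frequencies~\cite{MM} and the value functions~\cite{AM} of a given task.

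We answer the question exactly, for every observation kernel. The policies induce a polytope of effective world state policies. We call a face of this polytope \emph{thin} if, for every nonempty set $X$ of world states, fewer than $|X|$ independent directions along the face change the behavior only on~$X$. We prove that the thin faces always suffice, and that none of their points can be omitted. The answer is the same for all initial distributions, all positive discount factors, and the average reward.

Results of this type are used to design small policy models~\cite{AMR,MGA} and to reduce the number of faces that an exact solver has to visit~\cite{DGMMR}. Our theorem says precisely what such a model has to contain. The gain can be large. For a strictly positive observation kernel and no more actions than world states, the bound of~\cite{MR} excludes nothing. We give one such kernel for which only $2|S|$ edges of the $|S|$-dimensional policy cube are needed, and another for which half of the dimensions can be dropped.

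For discounted rewards we use the policy improvement cone of~\cite{MR}, enlarged so that a loss at one sensor state can be offset at another. For average rewards without ergodicity, the reward is discontinuous in the policy and the limit argument of~\cite{MR} does not apply. We instead move to the boundary of a face in a direction along which the time spent in transient states stays bounded. For the converse, Rado's theorem on independent transversals provides a suitable normal vector to each thin face, and we turn this vector into a task.

\section{Indispensable Policies for POMDPs}
\label{sec:main}

Let $W$, $S$ and $A$ be finite sets of world states, sensor states and actions. We write Markov kernels as row stochastic matrices and distributions as row vectors. Throughout, we fix an observation kernel $\beta\colon W\to\Delta_S$. Its columns are denoted by $b_s=\beta(s|\cdot)\in\RR^W$, and we delete any sensor state with $b_s=0$. A \emph{task} consists of a transition kernel $\alpha\colon W\times A\to\Delta_W$ and a reward $R\in\RR^{W\times A}$. A \emph{policy} is a kernel $\pi\colon S\to\Delta_A$, and $\Delta_{S,A}$ is the set of policies. A policy acts on the world only through its \emph{effective policy} $\beta\pi\in\RR^{W\times A}$. As in~\cite{MGA,MM}, we work in the polytope
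\[
G=\{\beta\pi:\pi\in\Delta_{S,A}\}.
\]

Given a task and any $x\in\RR^{W\times A}$, put
\[
P_x(w,w')=\sum_a x(w,a)\,\alpha(w'|w,a),\qquad r_x(w)=\sum_a x(w,a)R(w,a).
\]
For $\tau\in G$, let $P_\tau^*$ be the Ces\`aro limit of the powers of~$P_\tau$. For an initial distribution $\mu\in\Delta_W$ and $\gamma\in[0,1]$, the long term reward is
\[
\Rcal^\gamma_\mu(\tau)=\rho_\tau r_\tau,\qquad
\rho_\tau=\begin{cases}(1-\gamma)\,\mu(I-\gamma P_\tau)^{-1},&\gamma<1,\\ \mu P_\tau^*,&\gamma=1.\end{cases}
\]
This is the normalized discounted reward for $\gamma<1$, and $\Rcal_\mu:=\Rcal^1_\mu$ is the average reward. In both cases $\rho_\tau$ is a distribution and
\begin{equation}
\label{eq:flow}
\rho_\tau=(1-\gamma)\mu+\gamma\rho_\tau P_\tau .
\end{equation}
Maximizers exist by continuity if $\gamma<1$ or if all $P_\tau$ are irreducible. Otherwise they need not exist.

Faces are nonempty, and $G$ counts as a face of itself. The \emph{carrier} of $\tau\in G$ is the face $F$ that contains $\tau$ in its relative interior~$F^\circ$. We write $L_F=\lspan(F-F)$. Every face is the set $F(c)$ of maximizers over $G$ of a linear form $\langle c,\cdot\rangle$, with $c\in\RR^{W\times A}$. We recall how to describe it in terms of policies.

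\begin{lemma}
\label{lem:faces}
Let $A_s(c)$ be the set of actions that maximize $\langle b_s,c(\cdot,a)\rangle$. Then $\beta\pi\in F(c)$ if and only if $\supp\pi(\cdot|s)\subseteq A_s(c)$ for all~$s$. Hence, with $e_a$ denoting unit vectors,
\[
L_{F(c)}=\lspan\big\{b_s(e_a-e_{a'})^\top : s\in S,\ a,a'\in A_s(c)\big\}.
\]
\end{lemma}
\begin{proof}
We have $\langle c,\beta\pi\rangle=\sum_s\sum_a\pi(a|s)\langle b_s,c(\cdot,a)\rangle$, and the rows of $\pi$ can be optimized separately.
\qed\end{proof}

\begin{definition}
For $X\subseteq W$, let $L_F[X]$ be the space of matrices in $L_F$ whose rows outside $X$ vanish. The face $F$ is \emph{thin} if
\[
\dim L_F[X]\le |X|-1\qquad\text{for every nonempty }X\subseteq W .
\]
We denote the union of the thin faces of $G$ by~$K$.
\end{definition}

Vertices are thin, and so are faces of thin faces. Thus $\tau\in K$ if and only if the carrier of $\tau$ is thin. The set $K$ depends only on $\beta$ and~$A$. Our main result says that it consists exactly of the effective policies that cannot be discarded.

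\begin{theorem}
\label{thm:main}
Let $\mu\in\Delta_W$ and $\gamma\in[0,1]$.
\begin{enumerate}
\item[(a)] For every task and every $\tau\in G$ there is $\tau'\in K$ with $\Rcal^\gamma_\mu(\tau')\ge\Rcal^\gamma_\mu(\tau)$. If $\gamma<1$, then $\tau'$ can be chosen independently of~$\mu$.
\item[(b)] If $\gamma>0$, then for every $\tau^*\in K$ there is a task with strictly positive $\alpha$ for which $\tau^*$ is the only maximizer of $\Rcal^\gamma_\mu$ on~$G$.
\end{enumerate}
Consequently, for $\gamma>0$, a set $M\subseteq\Delta_{S,A}$ contains an optimal policy for every task that has one if and only if $\beta M\supseteq K$.
\end{theorem}

The theorem also determines what the zero pattern of $\beta$ implies about the number of randomized actions. For $U\subseteq S$, let $N(U)=\bigcup_{s\in U}\supp b_s$. Call $\beta$ \emph{generic} if every square submatrix whose rows can be ordered to give a positive diagonal is nonsingular. Almost all kernels with a given zero pattern are generic: each determinant in question is a nonzero polynomial in the nonzero entries, and normalizing the rows does not affect whether it vanishes.

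\begin{theorem}
\label{thm:support}
\begin{enumerate}
\item[(a)] Every $\tau\in K$ equals $\beta\pi$ for a policy $\pi$ whose support sizes $k_s=|\supp\pi(\cdot|s)|$ satisfy
\begin{equation}
\label{eq:dragon}
\sum_{s\in U}(k_s-1)\le |N(U)|-1\qquad\text{for every nonempty }U\subseteq S .
\end{equation}
\item[(b)] Let $\beta$ be generic, $\mu\in\Delta_W$ and $\gamma\in(0,1]$. For every solution $k\in\{1,\dots,|A|\}^S$ of~\eqref{eq:dragon} there is a task with strictly positive $\alpha$ that has exactly one optimal policy, and this policy has support sizes~$k_s$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{MR} follows from Theorem~\ref{thm:main}(a) and the inequalities with $|U|=1$. The inequality with $U=S$ shows that at most $|W|-1$ sensor states need any randomization, however many there are. Systems of the form~\eqref{eq:dragon} are known in combinatorics as the dragon marriage condition~\cite{Postnikov}.

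\begin{remark}
We know the refinement in~\cite{MRA} only through the accounts in~\cite{MM} and~\cite[Remark~12]{DGMMR}. It may include inequalities of the form~\eqref{eq:dragon} for average rewards, and we claim no priority for these. By Theorem~\ref{thm:support}(b), no restriction on support sizes that uses only the zero pattern of $\beta$ can be stronger than~\eqref{eq:dragon}. Examples~\ref{ex:threshold} and~\ref{ex:cycle} show that Theorem~\ref{thm:main} is strictly stronger.
\end{remark}

Theorem~\ref{thm:main}(a) is proved in Sections~\ref{sec:discounted} and~\ref{sec:average}, Theorem~\ref{thm:main}(b) in Section~\ref{sec:tasks}, and Theorem~\ref{thm:support} in Section~\ref{sec:support}.

\section{Discounted Rewards from Joint Improvement}
\label{sec:discounted}

For $q\in\RR^{W\times A}$, define the linear map
\[
\Lambda_q\colon\RR^{W\times A}\to\RR^W,\qquad (\Lambda_q x)(w)=\sum_a q(w,a)\,x(w,a).
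\]
Inequalities between vectors are meant entrywise. When $q$ is the state action value function of $\tau$, the set $\{x\in G:\Lambda_q(x-\tau)\ge0\}$ contains the image of the policy improvement cone of~\cite{MR}. It has one inequality per world state, where that cone has one per compatible pair of world and sensor states. We show that it meets $K$ for every~$q$.

\begin{lemma}
\label{lem:direction}
Let $F$ be a face and $X\neq\emptyset$ with $\dim L_F[X]\ge|X|$. For every $q$ there is a nonzero $v\in L_F[X]$ with $\Lambda_q v\ge0$.
\end{lemma}
\begin{proof}
The map $\Lambda_q$ sends $L_F[X]$ into the coordinate subspace~$\RR^X$. If this restriction has a nonzero kernel, take $v$ from the kernel. Otherwise it is onto $\RR^X$, and we take the preimage of a unit vector.
\qed\end{proof}

\begin{lemma}
\label{lem:cone}
Let $F$ be a face, $\tau\in F$ and $q\in\RR^{W\times A}$. There is $x\in F\cap K$ with $\Lambda_q(x-\tau)\ge0$.
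\end{lemma}
\begin{proof}
Among the $x\in F$ with $\Lambda_q(x-\tau)\ge0$, choose one whose carrier $F'\subseteq F$ has least dimension. Suppose that $F'$ is not thin. Lemma~\ref{lem:direction} gives a nonzero $v\in L_{F'}$ with $\Lambda_qv\ge0$. The ray $x+tv$, $t\ge0$, meets a proper face of $F'$, and the inequality holds along the whole ray. This contradicts the choice of~$x$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a) for $\gamma<1$]
For $x\in G$, let $V_x=(I-\gamma P_x)^{-1}r_x$, so that $\Rcal^\gamma_\mu(x)=(1-\gamma)\mu V_x$. Put $q(w,a)=R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)V_\tau(w')$. Then $\Lambda_qx=r_x+\gamma P_xV_\tau$ and $\Lambda_q\tau=V_\tau$. This gives the policy improvement identity (cf.~\cite[Lemma~3]{MR})
\[
V_x-V_\tau=(I-\gamma P_x)^{-1}\Lambda_q(x-\tau).
\]
The matrix $(I-\gamma P_x)^{-1}=\sum_t\gamma^tP_x^t$ is nonnegative. Hence the point $x\in K$ from Lemma~\ref{lem:cone}, applied with $F=G$, satisfies $V_x\ge V_\tau$.
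\qed\end{proof}

\section{Average Rewards from Transient Visits}
\label{sec:average}

On the boundary of a face some transitions may disappear. Transient states can then become a trap, and the average reward can drop discontinuously. We show that this can be avoided.

Fix a task, a distribution $\mu$, and $\tau\in G$ with carrier~$F$. The entries of $P_x$ are nonnegative linear functions of $x\in F$. An entry that vanishes somewhere in $F^\circ$ therefore vanishes on all of~$F$. So all $x\in F^\circ$ have the same transition graph, and every $x\in F$ has a subgraph of it.

Let $T$ and $C$ be the sets of transient and recurrent states of~$P_\tau$. The gain $g=P_\tau^*r_\tau$ is constant on each recurrent class, and there is a bias vector $h$ with
\[
P_\tau g=g,\qquad g+h=r_\tau+P_\tau h;
\]
see~\cite[Section~8.2]{Puterman}. We have $\Rcal_\mu(\tau)=\mu g$. For $x\in F$, each recurrent class of $P_\tau$ is closed under $P_x$, and so $P_xg=g$ on~$C$. Define
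\[
q(w,a)=\begin{cases}\sum_{w'}\alpha(w'|w,a)g(w'),&w\in T,\\ R(w,a)+\sum_{w'}\alpha(w'|w,a)h(w'),&w\in C,\end{cases}
\]
and $\epsilon_x=\Lambda_q(x-\tau)$. Then
\begin{equation}
\label{eq:eps}
\epsilon_x=P_xg-g\ \text{ on }T,\qquad \epsilon_x=r_x+P_xh-h-g\ \text{ on }C .
\end{equation}

Let $B_x$ be the $T\times T$ block of $P_x$ and $\mu_T$ the restriction of $\mu$ to~$T$. For $x\in F$, the row vector $m_x=\sum_{t\ge0}\mu_TB_x^t$ lists the expected numbers of visits to the states in~$T$. Call $x$ \emph{proper} if $m_x$ is finite. For proper $x$, let $n_x$ be the nonnegative row vector that equals $m_x$ on $T$ and $\rho_x=\mu P_x^*$ on~$C$. The next lemma is a form of the multichain performance difference formula (cf.~\cite{Cao}).

\begin{lemma}
\label{lem:difference}
Every proper $x\in F$ satisfies $\Rcal_\mu(x)=\Rcal_\mu(\tau)+n_x\epsilon_x$. Every $x\in F^\circ$ is proper, and $x\mapsto n_x$ is continuous on~$F^\circ$.
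\end{lemma}
\begin{proof}
If $x$ is proper, then $\rho_x$ vanishes on~$T$. By~\eqref{eq:eps} and $\rho_xP_x=\rho_x$,
\[
\Rcal_\mu(x)=\rho_xr_x=\rho_xg+\sum_{w\in C}\rho_x(w)\epsilon_x(w).
\]
The vector $P_xg-g$ equals $\epsilon_x$ on $T$ and vanishes on~$C$. Hence, as $l\to\infty$,
\[
\mu P_x^lg-\mu g=\sum_{t<l}\mu P_x^t(P_xg-g)\longrightarrow\sum_{w\in T}m_x(w)\epsilon_x(w).
\]
The Ces\`aro limit of the left side is $\rho_xg-\mu g$, which proves the formula.

On $F^\circ$ the transition graph is constant, so $m_x=\mu_T(I-B_x)^{-1}$ is finite and continuous. On a recurrent class, $\rho_x$ is the probability of ever being in the class times the stationary distribution of an irreducible block of~$P_x$. Both factors are continuous on~$F^\circ$.
\qed\end{proof}

A small penalty for the time spent in $T$ gives an approximate form of the theorem.

\begin{lemma}
\label{lem:approx}
$\sup_{x\in F\cap K}\Rcal_\mu(x)\ge\Rcal_\mu(\tau)$.
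\end{lemma}
\begin{proof}
Let $u=\sum_{t\ge0}P_\tau^t\mathbf 1_T$. This vector is finite, vanishes on $C$, and satisfies $P_\tau u=u-\mathbf 1_T$. Fix $\eta>0$ and apply Lemma~\ref{lem:cone} to the matrix with entries $q(w,a)-\eta\sum_{w'}\alpha(w'|w,a)u(w')$. We obtain $x\in F\cap K$ with
\begin{equation}
\label{eq:penalty}
\epsilon_x\ge\eta\,(\mathbf 1_T+P_xu-u).
\end{equation}
The right side vanishes on~$C$. By~\eqref{eq:eps} and~\eqref{eq:penalty}, the vector $f=g-\eta u$ satisfies $P_xf-f\ge\eta$ on~$T$. On $C$ we have $P_xf=f$. Therefore, for all~$l$,
\[
\eta\sum_{t<l}\mu P_x^t\mathbf 1_T\le\mu P_x^lf-\mu f\le2\|f\|_\infty ,
\]
and $x$ is proper. Since $m_x(I-B_x)=\mu_T$, inequality~\eqref{eq:penalty} gives
$n_x\epsilon_x\ge\eta\,m_x(B_x-I)u|_T=-\eta\,\mu u$.
Now apply Lemma~\ref{lem:difference} and let $\eta\to0$.
\qed\end{proof}

The points constructed in this proof may converge to an improper point as $\eta\to0$. For a maximizer we therefore need a different argument.

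\begin{proposition}
\label{prop:exact}
If $\tau$ maximizes $\Rcal_\mu$ on $G$ and its carrier $F$ is not thin, then a face of smaller dimension contains a maximizer.
\end{proposition}
\begin{proof}
Choose $X\neq\emptyset$ such that $L:=L_F[X]$ has dimension at least~$|X|$. Put
\[
L_0=L\cap\ker\Lambda_q,\qquad Z=(\tau+L_0)\cap F^\circ,\qquad D=\lspan\{n_z|_X:z\in Z\}.
\]

\emph{Step 1: $\dim L_0\ge\dim D$.}
Let $z\in Z$ and $v\in L$. For small $t$ of either sign, $z+tv\in F^\circ$ and $\epsilon_{z+tv}=t\Lambda_qv$. By Lemma~\ref{lem:difference} and optimality, $t\,n_{z+tv}\Lambda_qv\le0$. Continuity of $n$ gives $n_z\Lambda_qv=0$. Thus $\Lambda_qL\subseteq\RR^X$ is orthogonal to $D$, and
$\dim L_0\ge\dim L-(|X|-\dim D)\ge\dim D$.

\emph{Step 2: choice of a direction.}
Let $Y=X\cap T$ and $m=m_\tau$. For $v\in L$, the rows of $B_v$ outside $Y$ vanish, and the derivative of $m_{\tau+tv}$ at $t=0$ is
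\[
\dot m_v=mB_v(I-B_\tau)^{-1}.
\]
We claim that there are a nonzero $v\in L$ and a number $\lambda\ge0$ with
\begin{equation}
\label{eq:direction}
\Lambda_qv\ge0,\qquad \dot m_v|_Y=-\lambda\,m|_Y .
\end{equation}
If $m|_Y=0$, which includes the case $Y=\emptyset$, then $\dot m_v=0$ for all $v\in L$. We take $\lambda=0$ and $v$ from Lemma~\ref{lem:direction}.

Otherwise, let $D_Y$ be the projection of $D$ to~$\RR^Y$. It contains the nonzero vector~$m|_Y$. For $v\in L_0$ and small $t$ we have $\tau+tv\in Z$, so $m_{\tau+tv}|_Y\in D_Y$, and hence $\dot m_v|_Y\in D_Y$. Thus $v\mapsto\dot m_v|_Y$ induces a linear map from $L_0$ to $D_Y/\RR\,m|_Y$. By Step~1 the target has smaller dimension than~$L_0$. A nonzero element of the kernel, or its negative, satisfies~\eqref{eq:direction}.

\emph{Step 3: passage to the boundary.}
Let $t^*>0$ be the largest $t$ with $\tau+tv\in F$, and put $x=\tau+t^*v$. By~\eqref{eq:direction}, $\dot m_vB_v=-\lambda\,mB_v$. So for all real $\theta$ and $t$,
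\[
(m+\theta\dot m_v)(I-B_\tau-tB_v)=\mu_T+(\theta-t+\theta t\lambda)\,mB_v .
\]
For $0\le t<t^*$ we have $\tau+tv\in F^\circ$, so $I-B_\tau-tB_v$ is invertible. Taking $\theta=t/(1+\lambda t)$ yields
\[
m_{\tau+tv}=m+\frac{t}{1+\lambda t}\,\dot m_v .
\]
Since $\lambda\ge0$, this is bounded on $[0,t^*)$. The partial sums $\sum_{j<l}\mu_TB_{\tau+tv}^j$ obey the same bound and are continuous in $t$, so they obey it at $t=t^*$ too. Hence $x$ is proper. As $\epsilon_x=t^*\Lambda_qv\ge0$, Lemma~\ref{lem:difference} shows that $x$ is a maximizer. It lies on the relative boundary of~$F$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a) for $\gamma=1$]
If $\Rcal_\mu$ has a maximizer, take one whose carrier has least dimension. It lies in $K$ by Proposition~\ref{prop:exact}. Otherwise there is $\tau_1\in G$ with $\Rcal_\mu(\tau_1)>\Rcal_\mu(\tau)$. Lemma~\ref{lem:approx}, applied to $\tau_1$, gives $\tau'\in K$ with $\Rcal_\mu(\tau')>\Rcal_\mu(\tau)$.
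\qed\end{proof}

\section{Tasks from Thin Faces}
\label{sec:tasks}

A linear form that exposes a face is constant on it. For a thin face, we can choose the form so that its contributions from the individual world states still distinguish all points of the face. We use Rado's theorem~\cite{Rado} in the following version, due to Perfect~\cite{Perfect}. Given a finite family $(E_i)_{i\in I}$ of finite sets of vectors, one can select $d$ linearly independent vectors, at most one for each index $i$, if and only if
\begin{equation}
\label{eq:rado}
\dim\lspan\bigcup_{i\in J}E_i+|I\setminus J|\ge d\qquad\text{for all }J\subseteq I .
\end{equation}

\begin{lemma}
\label{lem:normal}
If $F$ is thin, there is $c\in\RR^{W\times A}$ such that $F=F(c)$ and $\Lambda_c$ is injective on~$L_F$.
\end{lemma}
\begin{proof}
Let $d=\dim L_F$. We may assume $d\ge1$. For $w\in W$, let $E_w$ be the set of coordinate functionals $v\mapsto v(w,a)$, $a\in A$, in the dual space~$L_F^*$. Fix $w_0\in W$ and put $I=W\setminus\{w_0\}$. For $J\subseteq I$, the set $X=W\setminus J$ is nonempty, and the common kernel of $\bigcup_{w\in J}E_w$ is~$L_F[X]$. The left side of~\eqref{eq:rado} is therefore
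\[
d-\dim L_F[X]+|X|-1\ge d .
\]
So there is a matrix $q$ for which the functionals $\ell_w\colon v\mapsto(\Lambda_qv)(w)$, $w\neq w_0$, span~$L_F^*$. This holds whenever a certain minor, which is a nonzero polynomial in $q$, does not vanish. Hence one matrix $q$ has this property for all $w_0$ at once.

For this $q$, each $\ell_{w_0}$ is a linear combination of the other~$\ell_w$. The space $\{\lambda\in\RR^W:\sum_w\lambda_w\ell_w=0\}$ thus lies in no coordinate hyperplane, and so it contains a vector $\lambda$ with no zero entry. Put $c_1(w,a)=\lambda_wq(w,a)$. Then $\langle c_1,\cdot\rangle$ is constant on $F$, and $\Lambda_{c_1}$ is injective on~$L_F$.

Choose $c_0$ with $F=F(c_0)$ and let $c=c_0+\delta c_1$. The form $\langle c,\cdot\rangle$ is constant on~$F$. For small $\delta>0$ it is strictly smaller at the vertices of $G$ outside $F$, so $F(c)=F$. A nonzero $d\times d$ minor of $\Lambda_{c_1}|_{L_F}$ is the coefficient of $\delta^d$ in the same minor of~$\Lambda_c|_{L_F}$. Hence $\Lambda_c$ is injective on $L_F$ for all but finitely many~$\delta$.
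\qed\end{proof}

We now build a task in which the agent leaves a world state faster the more it earns there. This penalizes every deviation from $\tau^*$ along the face.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $F$ be the carrier of $\tau^*$ and take $c$ from Lemma~\ref{lem:normal}. Adding a constant to a row of $c$ changes neither $F(c)$ nor $\Lambda_c|_{L_F}$, so we may assume $\Lambda_c\tau^*=0$. Then the maximum of $\langle c,\cdot\rangle$ on $G$ is zero, and every $\tau\in G$ satisfies
\begin{equation}
\label{eq:normal}
\sum_w(\Lambda_c\tau)(w)\le0,\qquad\text{and}\qquad \Lambda_c\tau=0\ \text{ only if }\ \tau=\tau^* .
\end{equation}
Indeed, $\Lambda_c\tau=0$ forces $\tau\in F$, and $\Lambda_c$ is injective on~$F$.

Let $\nu$ be the uniform distribution on $W$. Put $\kappa=1-\frac\gamma2$ and $\sigma=(1-\gamma)\mu+\frac\gamma2\nu$, which is strictly positive. Define
\begin{align*}
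R(w,a)&=\delta\,c(w,a)/\sigma(w),\\
\alpha(w'|w,a)&=\big(\tfrac12-R(w,a)\big)\mathbf 1_{\{w'=w\}}+\big(\tfrac12+R(w,a)\big)\nu(w'),
\end{align*}
where $\delta>0$ is so small that $|R(w,a)|<\frac12$ for all $w,a$. Then $\alpha$ is a strictly positive kernel. Since $r_{\tau^*}=0$, we have $\Rcal^\gamma_\mu(\tau^*)=0$.

Let $\tau\in G\setminus\{\tau^*\}$, and write $r=r_\tau$, $\rho=\rho_\tau$ and $\Rcal=\rho r$. By~\eqref{eq:normal}, $\sum_w\sigma(w)r(w)\le0$ and $r\neq0$. Equation~\eqref{eq:flow} reads
\[
\rho(w)\big(\kappa+\gamma r(w)\big)=\sigma(w)+\gamma\Rcal\,\nu(w),
\]
where $\kappa+\gamma r(w)>1-\gamma\ge0$. Multiply by $r(w)/(\kappa+\gamma r(w))$, sum over $w$, and collect the terms that contain~$\Rcal$. This gives
\begin{align*}
\Rcal\sum_w\frac{\kappa\,\nu(w)}{\kappa+\gamma r(w)}
&=\sum_w\frac{\sigma(w)r(w)}{\kappa+\gamma r(w)}\\
&=\frac1\kappa\sum_w\sigma(w)r(w)-\frac\gamma\kappa\sum_w\frac{\sigma(w)r(w)^2}{\kappa+\gamma r(w)}<0 .
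\end{align*}
The sum on the left is positive, so $\Rcal<0$.
\qed\end{proof}

\begin{remark}
Excluding a null set of tasks does not permit a smaller closed model. Suppose that $M\subseteq\Delta_{S,A}$ is closed and $\tau^*\in K\setminus\beta M$. By compactness, $M$ loses a positive amount of reward on the task just constructed. For strictly positive $\alpha$ the reward is jointly continuous in the task and the policy, so the loss persists on an open set of tasks.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only that $G$ is a polytope of stochastic matrices. The theorem therefore also holds when the policies are subject to further linear constraints, with $K$ formed from the faces of the constrained polytope.
\end{remark}

\section{Support Sizes from Thin Faces}
\label{sec:support}

It remains to pass from effective policies to policies.

\begin{proof}[of Theorem~\ref{thm:support}(a)]
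Let $F$ be the carrier of $\tau$, and let $\pi$ be a vertex of the polytope $\{\pi\in\Delta_{S,A}:\beta\pi=\tau\}$. Given $U\neq\emptyset$, let $E$ be the space of $S\times A$ matrices with zero row sums that are supported on $\{(s,a):s\in U,\ \pi(a|s)>0\}$. It has dimension $\sum_{s\in U}(k_s-1)$. For $y\in E$ and small $t$, both $\pi\pm ty$ are policies. As $\pi$ is a vertex, $\beta y=0$ implies $y=0$. As $\tau\pm t\beta y\in G$ and $F$ is a face, $\beta y\in L_F$. The rows of $\beta y$ outside $N(U)$ vanish. Thus $\beta$ embeds $E$ in $L_F[N(U)]$, which has dimension at most $|N(U)|-1$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:support}(b)]
Write $A=\{1,\dots,|A|\}$ and $U=\{s:k_s\ge2\}$. For each $w_0\in W$, Hall's marriage theorem and~\eqref{eq:dragon} provide pairwise distinct states
\begin{equation}
\label{eq:matching}
w_{s,a}\in\supp b_s\setminus\{w_0\},\qquad s\in U,\quad 2\le a\le k_s .
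\end{equation}

We first construct a face. By genericity, the rows $w_{s,2}$ show that the columns $b_s$, $s\in U$, are linearly independent. For $s'\notin U$, choose $w_0\in\supp b_{s'}$ and add the row~$w_0$. This shows that $b_{s'}$ is not in their span. Hence, for each $a$, the equations
\[
\langle b_s,c(\cdot,a)\rangle=\mathbf 1_{\{a\le k_s\}},\qquad s\in U,
\]
define a nonempty affine space of columns $c(\cdot,a)$, on which no form $\langle b_{s'},\cdot\rangle$ with $s'\notin U$ is constant. Choosing the columns one after another, we can make the numbers $\langle b_{s'},c(\cdot,a)\rangle$, $a\in A$, distinct for each $s'\notin U$. Then $A_s(c)=\{1,\dots,k_s\}$ for $s\in U$, and $A_s(c)$ is a singleton otherwise. Put $F=F(c)$. By Lemma~\ref{lem:faces}, $L_F=\beta E$, where $E$ consists of the matrices with zero row sums supported on $\{(s,a):s\in U,\ a\le k_s\}$.

Next, take any family~\eqref{eq:matching}, and let $y\in E$ be such that $\beta y$ vanishes at all positions $(w_{s,a},a)$. For $a\ge2$, the vector $(y(s',a))_{s':\,k_{s'}\ge a}$ lies in the kernel of the square matrix $(\beta(s'|w_{s,a}))_{s,s':\,k_s,k_{s'}\ge a}$. This matrix has a positive diagonal, so the vector is zero. Since the row sums of $y$ vanish, $y=0$.

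In particular, $\beta$ is injective on~$E$. Moreover, given $X\neq\emptyset$, choose $w_0\in X$. An element of $L_F[X]$ is determined by its entries at the positions $(w_{s,a},a)$ with $w_{s,a}\in X\setminus\{w_0\}$, and there are at most $|X|-1$ of these. So $F$ is thin.

Finally, let $\pi$ be any policy with $\supp\pi(\cdot|s)=A_s(c)$ for all~$s$. Then $\beta\pi\in K$. By Lemma~\ref{lem:faces} and the injectivity on $E$, no other policy has the same effective policy. Theorem~\ref{thm:main}(b) completes the proof.
\qed\end{proof}

\section{Examples}
\label{sec:examples}

We compute $K$ for three kinds of sensors.

\begin{example}[Deterministic sensors]
Suppose that the columns $b_s$ have disjoint supports. Then $\pi\mapsto\beta\pi$ is injective. For a face with support sizes $k_s$, the dimension of $L_F[X]$ is the sum of $k_s-1$ over all $s$ with $\supp b_s\subseteq X$. The face is therefore thin if and only if $k_s\le|\supp b_s|$ for all~$s$. In this case the bound of~\cite{MR} describes $K$ exactly, and Theorem~\ref{thm:main}(b) adds that every policy obeying the bound is needed.
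\end{example}

\begin{example}[Two world states]
\label{ex:threshold}
Let $|W|=|A|=2$ and $S=\{1,\dots,n\}$ with $n\ge2$. Let $\beta$ be strictly positive, with $\beta(s|1)/\beta(s|2)$ strictly increasing in~$s$. The policies form an $n$-cube, and $G$ is a polygon. The polygon itself is not thin. Its edges are parallel to the matrices $b_s(e_1-e_2)^\top$, which have no zero row, so they are thin. By Lemma~\ref{lem:faces}, the policies over $K$ are those that choose one action below some sensor state, the other action above it, and any mixture at it. These are the randomized likelihood ratio tests. The bound of~\cite{MR} allows the whole cube, and~\eqref{eq:dragon} allows all of its $n2^{n-1}$ edges. Exactly $2n$ edges are needed.
\end{example}

\begin{example}[Noise on a cycle]
\label{ex:cycle}
Let $W=S=\mathbb Z/n\mathbb Z$ with $n\ge3$, let $|A|=2$, and for $0<\theta<1$ put
\[
\beta(s|w)=\frac{1-\theta}{1-\theta^n}\;\theta^{(s-w)\bmod n}.
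\]
Then $b_s-\theta b_{s-1}=(1-\theta)e_s$. So $\beta$ is invertible, and the faces of $G$ correspond to the faces of the policy cube. If $U$ is the set of sensor states at which a face randomizes, then $L_F$ can be identified with $\lspan\{b_s:s\in U\}\subseteq\RR^W$. Under this identification, $\dim L_F[X]\ge|X|$ means that $L_F$ contains $e_w$ for all $w\in X$. Also, $e_w\in L_F$ if and only if $w-1$ and $w$ both lie in~$U$. Hence the indispensable policies are exactly those that never randomize at two neighboring sensor states. The bound of~\cite{MR} allows faces of dimension $n$, and~\eqref{eq:dragon} allows dimension $n-1$, while $K$ has dimension~$\lfloor n/2\rfloor$.
\end{example}

\begin{thebibliography}{13}

\bibitem{AM}
R.~A. Anderson and G.~Mont\'ufar.
\newblock The value function semi-algebraic set in partially observable {M}arkov decision processes.
\newblock {\em arXiv:2606.03048}, 2026.

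\bibitem{AMR}
N.~Ay, G.~Mont\'ufar, and J.~Rauh.
\newblock Selection criteria for neuromanifolds of stochastic dynamics.
\newblock In {\em Advances in Cognitive Neurodynamics (III)}, pages 147--154. Springer, 2013.

\bibitem{Cao}
X.-R. Cao.
\newblock {\em Stochastic Learning and Optimization: A Sensitivity-Based Approach}.
\newblock Springer, 2007.

\bibitem{DGMMR}
M.~Dressler, M.~Garrote-L\'opez, G.~Mont\'ufar, J.~M\"uller, and K.~Rose.
\newblock Algebraic optimization of sequential decision problems.
\newblock {\em arXiv:2211.09439}, 2022.

\bibitem{MGA}
G.~Mont\'ufar, K.~Ghazi-Zahedi, and N.~Ay.
\newblock Geometry and determinism of optimal stationary control in partially observable {M}arkov decision processes.
\newblock {\em arXiv:1503.07206}, 2015.

\bibitem{MR}
G.~Mont\'ufar and J.~Rauh.
\newblock Geometry of policy improvement.
\newblock {\em arXiv:1704.01785}, 2017.

\bibitem{MRA}
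G.~Mont\'ufar, J.~Rauh, and N.~Ay.
\newblock Task-agnostic constraining in average reward {POMDP}s.
\newblock In {\em ICLR Workshop on Task-Agnostic Reinforcement Learning}, 2019.

\bibitem{MM}
J.~M\"uller and G.~Mont\'ufar.
\newblock The geometry of memoryless stochastic policy optimization in infinite-horizon {POMDP}s.
\newblock In {\em International Conference on Learning Representations}, 2022.

\bibitem{Perfect}
H.~Perfect.
\newblock A generalization of {R}ado's theorem on independent transversals.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 66:513--515, 1969.

\bibitem{Postnikov}
A.~Postnikov.
\newblock Permutohedra, associahedra, and beyond.
\newblock {\em International Mathematics Research Notices}, 2009(6):1026--1106, 2009.

\bibitem{Puterman}
M.~L. Puterman.
\newblock {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
\newblock Wiley, 1994.

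\bibitem{Rado}
R.~Rado.
\newblock A theorem on independence relations.
\newblock {\em Quarterly Journal of Mathematics}, 13:83--89, 1942.

\bibitem{SJJ}
S.~P. Singh, T.~Jaakkola, and M.~I. Jordan.
\newblock Learning without state-estimation in partially observable {M}arkovian decision processes.
\newblock In {\em International Conference on Machine Learning}, pages 284--292, 1994.

\end{thebibliography}

\end{document}
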